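# Recovering and Counting Optimal Flows in Generalized Flow Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In the generalized network flow (GNF) problem, the two flows of each line are tied by a convex, strictly decreasing function, and a convex nondecreasing cost of the nodal injections is minimized under box constraints. Its convex relaxation (CGNF) is known to return optimal flows when the optimal injection vector is a Pareto point. Assuming that CGNF is feasible, we prove three results that go beyond this case. First, the Pareto condition is also necessary if every solution of CGNF is to solve GNF. Second, the condition can be dropped if one solution is selected properly: given any flow that obeys the line constraints and the lower injection limits, the nearest solution of CGNF is a global solution of GNF. Moreover, every local solution of GNF is global, and the feasible set deformation retracts onto the optimal set. Third, for every connected graph, we determine the largest possible number of connected components of the optimal flow set. It is the normalized volume of an explicit polytope. For a graph with $r$ independent cycles, it exceeds the previously reported figure $2^r$ unless no line lies on two cycles.**

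## I. Introduction

Network flow models describe how a commodity is carried from suppliers to consumers at least cost. The classical theory treats lossless lines [1] and lines with constant gains [2]. Nonlinear gains, which arise for instance from losses in electrical networks, were studied in [3]–[5]. In [4] and [5], a surplus at a node is never penalized, so the line equations can be relaxed to inequalities without harm.

The generalized network flow (GNF) problem of Sojoudi and Lavaei [6] is harder, because it limits each injection from both sides. Its convex relaxation, CGNF, can meet a lower limit by discarding part of the commodity on a line, which GNF forbids. It was shown in [6] that CGNF still finds the optimal injections when GNF is feasible, although its flows may be wrong.

Fattahi and Lavaei [7] then studied the flows, and their results also appear in the journal paper [8]. They proved that CGNF and GNF are equivalent if the optimal injection vector is a Pareto point. For the remaining cases, they split the network into two subgraphs and showed that CGNF is correct on the first subgraph and on the connecting lines. Inside the second subgraph, the optimal flows are described only by a nonconvex system. According to [7], the optimal set can have as many as $2^r$ components, where $r$ is the number of independent cycles.

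We strengthen these results for convex, strictly decreasing flow functions and convex nondecreasing costs, assuming that CGNF is feasible. First, we prove the converse of the Pareto theorem and identify exactly the lines on which CGNF can fail (Theorem 1). Second, we recover optimal flows on all lines with no Pareto condition (Theorem 2). This takes two convex programs and one reference flow, which may be any feasible flow. Without such a flow the task is NP-hard. The same theorem shows that GNF has no spurious local solutions. Third, we find the exact maximum number of components of the optimal set on each connected graph (Theorem 3). In particular, $2^r$ is not an upper bound: the two-cycle graph of [7] admits six components, and there are graphs admitting $20^{r/3}$.

The closest recovery method is the penalized relaxation of Madani et al. [9] for quadratic programs. Starting from a feasible point that satisfies a constraint qualification, it preserves feasibility when the penalty is sufficiently large. For GNF, we show that every positive penalty preserves feasibility, with no constraint qualification, and this is what yields a global optimum. Zhou and Low [10] give conditions that exclude spurious local solutions. Their conditions imply an exact relaxation and a connected feasible set, and both properties can fail here. The polytope in Theorem 3 is one of the generalized symmetric edge polytopes of [11]. Its counterpart for the graphic matroid was used in [12] to bound the number of Kuramoto equilibria by algebraic methods.

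### A. Notations

- Inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.
- A point of a set is **Pareto** if no other point of the set is entrywise less than or equal to it.
- "Component" means connected component.
- "Solution" means global solution unless stated otherwise.

## II. Problem Statement

Let $\mathcal G$ be a connected graph without loops, with nodes $\mathcal N=\{1,\dots,m\}$ and $n\ge1$ lines, and put $r=n-m+1$. Parallel lines are allowed and are regarded as distinct, although the notation suppresses this. The set $\mathcal E$ contains both directions $(i,j)$ and $(j,i)$ of every line, and $\vec{\mathcal E}$ contains one chosen direction. A flow vector $\mathbf p\in\mathbb R^{2n}$ lists the flows $p_{ij}$ entering the line $(i,j)$ at node $i$. Its injection vector $\mathbf P(\mathbf p)$ and its cost are given by

$$P_i(\mathbf p)=\sum_{j:(i,j)\in\mathcal E}p_{ij},\qquad J(\mathbf p)=\sum_{i\in\mathcal N}f_i\big(P_i(\mathbf p)\big).$$

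We assume that:

1) Each $f_i:\mathbb R\to\mathbb R$ is convex and nondecreasing.
2) For $(i,j)\in\vec{\mathcal E}$, the flow function $f_{ij}$ is continuous, convex and strictly decreasing on a compact interval $[p_{ij}^{\min},p_{ij}^{\max}]$.

Let $[p_{ji}^{\min},p_{ji}^{\max}]$ be the range of $f_{ij}$. The inverse $f_{ji}=f_{ij}^{-1}$ is again continuous, convex and strictly decreasing. Define

$$\begin{aligned}
\mathcal X&=\{\mathbf p:\ p_{ij}^{\min}\le p_{ij}\le p_{ij}^{\max},\ \ p_{ji}=f_{ij}(p_{ij})\ \ \forall (i,j)\in\mathcal E\},\\
\mathcal K&=\{\mathbf p:\ p_{ij}^{\min}\le p_{ij}\le p_{ij}^{\max},\ \ p_{ji}\ge f_{ij}(p_{ij})\ \ \forall (i,j)\in\mathcal E\}.
\end{aligned}$$

Both sets are compact, and $\mathcal K$ is convex. Let $\mathbf P^{\min}$ and $\mathbf P^{\max}$ be given injection limits.

**Generalized network flow (GNF):**
$$\text{minimize } J(\mathbf p)\quad\text{subject to}\quad \mathbf p\in\mathcal X,\quad \mathbf P^{\min}\le\mathbf P(\mathbf p)\le\mathbf P^{\max}.\tag{1}$$

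**Convexified generalized network flow (CGNF):**
$$\text{minimize } J(\mathbf p)\quad\text{subject to}\quad \mathbf p\in\mathcal K,\quad \mathbf P^{\min}\le\mathbf P(\mathbf p)\le\mathbf P^{\max}.\tag{2}$$

CGNF is assumed to be feasible. We denote its solution set by $\mathcal S$ and its optimal value by $J^*$. The feasible set and the solution set of GNF are $\mathcal F$ and $\mathcal O$. The two problems are **equivalent** if $\mathcal S=\mathcal O$. The **injection region** is $\mathcal P=\mathbf P(\mathcal X)$. We do not assume differentiability, strong duality, or uniqueness of the optimal injections.

*Definition 1:* A line is **slack** at $\mathbf p\in\mathcal K$ if $p_{ji}>f_{ij}(p_{ij})$, and **tight** otherwise. It is **congested** at $\mathbf p\in\mathcal X$ if $p_{ij}$ equals one of its limits.

These notions do not depend on the direction of the line. Strict monotonicity and continuity give three facts:

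- **(F1)** Either flow of a slack line can be lowered slightly without leaving $\mathcal K$. Every point of $\mathcal K$ can be lowered to a point of $\mathcal X$.
- **(F2)** Raising flows within their limits does not leave $\mathcal K$, and a line becomes slack if one of its flows is strictly raised.
- **(F3)** For $\mathbf p,\mathbf q\in\mathcal X$, we have $p_{ij}>q_{ij}$ if and only if $p_{ji}<q_{ji}$.

## III. Exact Condition: Pareto Points and Network Decomposition

We begin by determining what an arbitrary solution of CGNF guarantees. The decomposition in [7] depends on a choice of Lagrange multipliers. The one below depends only on the problem.

*Definition 2:* A pair $(\mathbf p,\mathbf q)\in\mathcal S\times\mathcal K$ is **admissible** if $\mathbf P(\mathbf q)\le\mathbf P(\mathbf p)$. Let $\mathcal N_2$ be the set of nodes $i$ such that $P_i(\mathbf q)<P_i(\mathbf p)$ for some admissible pair, and let $\mathcal N_1=\mathcal N\setminus\mathcal N_2$.

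***Theorem 1:*** The following statements hold.

a) At every $\mathbf p\in\mathcal S$, each line with an end in $\mathcal N_1$ is tight. If the line joins $i\in\mathcal N_1$ to $j\in\mathcal N_2$, then $p_{ji}=p_{ji}^{\max}$.

b) At some point of $\mathcal S$, all lines with both ends in $\mathcal N_2$ and with $p_{ij}^{\min}<p_{ij}^{\max}$ are slack.

c) CGNF is equivalent to GNF if and only if $\mathbf P(\mathbf p)$ is a Pareto point of $\mathcal P$ for every $\mathbf p\in\mathcal S$.

*Proof:* By (F1), both ends of a line belong to $\mathcal N_2$ whenever the line is slack at the second member of an admissible pair. Applying this to $(\mathbf p,\mathbf p)$ proves the first claim of (a).

Admissible pairs form a convex set. By averaging, there is an admissible pair $(\bar{\mathbf p},\bar{\mathbf q})$ with $P_j(\bar{\mathbf q})<P_j(\bar{\mathbf p})$ for all $j\in\mathcal N_2$. Suppose that $\mathbf p\in\mathcal S$, $j\in\mathcal N_2$ and $p_{ji}<p_{ji}^{\max}$. In the average of $(\bar{\mathbf p},\bar{\mathbf q})$ and $(\mathbf p,\mathbf p)$, the $(j,i)$ entry of the second member can be raised slightly while the pair stays admissible. The line becomes slack by (F2), so $i\in\mathcal N_2$. This completes (a).

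For each node $i$, we have $P_i(\bar{\mathbf q})\le P_i(\bar{\mathbf p})\le\sum_jp_{ij}^{\max}$. Hence there are numbers $\theta_i\in[0,1]$, positive on $\mathcal N_2$, for which

$$q'_{ij}=\bar q_{ij}+\theta_i\,(p_{ij}^{\max}-\bar q_{ij})$$

satisfies $\mathbf P(\mathbf q')=\mathbf P(\bar{\mathbf p})$. By (F2), $\mathbf q'\in\mathcal S$. On a line as in (b), either a flow has been strictly raised, or both flows are at their upper limits. In both cases the line is slack at $\mathbf q'$, which proves (b).

If $\mathcal N_2=\emptyset$, then $\mathcal S\subseteq\mathcal F$ by (a), and so $\mathcal S=\mathcal O$. Every optimal injection vector then lies in $\mathcal P$ and is Pareto by Definition 2. If $\mathcal N_2\ne\emptyset$, then $\mathbf q'\neq\bar{\mathbf q}$, so $\mathbf q'$ has a slack line and $\mathcal S\ne\mathcal O$. In this case, lowering $\bar{\mathbf q}$ to a point of $\mathcal X$ shows that $\mathbf P(\bar{\mathbf p})$ is not a Pareto point of $\mathcal P$. ■

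The sufficiency in (c) and a multiplier version of (a) are due to [7]. Part (b) and the necessity in (c) show that any further progress requires selecting a particular solution of CGNF.

*Example 1:* Join two nodes by three lines. The flow $y_k\in[-1,1]$ enters line $k$ at node 1, and the flow at the other end is $-y_k+y_k^2/4$. Let $\mathbf P^{\min}=(0,2/5)$, $\mathbf P^{\max}=(1,1)$ and $J=P_1+P_2$. The optimal injection vector is $(0,2/5)$, and the optimal flows are given by

$$\mathbf y\in[-1,1]^3,\qquad y_1+y_2+y_3=0,\qquad\|\mathbf y\|^2=8/5.\tag{3}$$

The vector $(0,2/5)$ is not Pareto, since $(0,0)\in\mathcal P$. Assigning the flows $0$ and $2/15$ to the two ends of each line gives a solution of CGNF that is wrong on all three lines.

## IV. Recovery of Optimal Flows

*Definition 3:* A **reference flow** is an element of
$$\mathcal U=\{\mathbf b\in\mathcal X:\ \mathbf P(\mathbf b)\ge\mathbf P^{\min}\}.$$
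For $\mathbf b\in\mathcal U$ and $0\le s<1$, let $h_s(\mathbf b)$ be the unique minimizer of

$$sJ(\mathbf p)+(1-s)\|\mathbf p-\mathbf b\|^2\tag{4}$$

over the feasible set of CGNF. Let $h_1(\mathbf b)$ be the point of the convex set $\mathcal S$ nearest to $\mathbf b$.

Every feasible flow of GNF is a reference flow, but a reference flow may violate the upper injection limits. Computing $h_1(\mathbf b)$ takes two convex programs: one finds $J^*$, and the other minimizes $\|\mathbf p-\mathbf b\|^2$ under the constraints of CGNF and $J(\mathbf p)\le J^*$.

***Theorem 2:*** For every reference flow $\mathbf b$, the following statements hold.

a) The vector $h_s(\mathbf b)$ is feasible for GNF for all $s\in[0,1]$.

b) The vector $h_1(\mathbf b)$ is a global solution of GNF, and $\mathcal O=\mathcal S\cap\mathcal X$. For $0<s<1$,
$$0\le J(h_s(\mathbf b))-J^*\le\frac{1-s}{s}\,\|h_1(\mathbf b)-\mathbf b\|^2 .$$

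c) The cost $J(h_s(\mathbf b))$ is nonincreasing in $s$, and the map $(s,\mathbf b)\mapsto h_s(\mathbf b)$ is continuous on $[0,1]\times\mathcal U$.

*Proof:* We first move the lower injection limits into the cost. Define

$$\mathcal W=\{\mathbf p\in\mathcal K:\mathbf P(\mathbf p)\le\mathbf P^{\max}\},\qquad \Phi(\mathbf p)=\sum_i f_i\big(\max\{P_i(\mathbf p),P_i^{\min}\}\big).$$

The set $\mathcal W$ is compact and convex, and $\Phi$ is continuous and convex. The feasible set of CGNF is contained in $\mathcal W$, and $\Phi=J$ on that set.

For $s<1$, let $\mathbf p$ minimize $s\Phi+(1-s)\|\cdot-\mathbf b\|^2$ over $\mathcal W$. For $s=1$, let $\mathbf p$ be the minimizer of $\Phi$ over $\mathcal W$ that is nearest to $\mathbf b$. In both cases,

$$\text{no }\mathbf q\in\mathcal W\text{ satisfies }\Phi(\mathbf q)\le\Phi(\mathbf p)\text{ and }\|\mathbf q-\mathbf b\|<\|\mathbf p-\mathbf b\|.\tag{5}$$

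*Step 1: Every line is tight at $\mathbf p$.* Suppose that $(i,j)$ is slack. If $p_{ij}\le b_{ij}$, then
$$p_{ji}>f_{ij}(p_{ij})\ge f_{ij}(b_{ij})=b_{ji}.$$
Thus at least one flow of the line exceeds the corresponding entry of $\mathbf b$. Lower that flow slightly. By (F1), the new vector lies in $\mathcal K$. No injection has increased, so the vector lies in $\mathcal W$ and $\Phi$ has not increased. It is closer to $\mathbf b$, contradicting (5). Hence $\mathbf p\in\mathcal X$.

*Step 2: The lower injection limits hold at $\mathbf p$.* Suppose that $P_i(\mathbf p)<P_i^{\min}$. Since $P_i(\mathbf b)\ge P_i^{\min}$, some line at $i$ has $p_{ij}<b_{ij}$. By Step 1 and (F3), $p_{ji}>b_{ji}$. Move the pair $(p_{ij},p_{ji})$ a small distance along the segment toward $(b_{ij},b_{ji})$. The constraints of this line in $\mathcal K$ are convex, so they remain satisfied. The injection at $j$ decreases, the injection at $i$ stays below $P_i^{\min}\le P_i^{\max}$, and the other injections are unchanged. The new vector therefore lies in $\mathcal W$, has no larger value of $\Phi$, and is closer to $\mathbf b$. This again contradicts (5), so $\mathbf p\in\mathcal F$.

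*Step 3: Proof of (a) and (b).* Since $\mathbf p$ is feasible for CGNF, it equals $h_s(\mathbf b)$ when $s<1$. When $s=1$, its feasibility gives $\min_{\mathcal W}\Phi=J^*$. Hence $\mathbf p\in\mathcal S\subseteq\arg\min_{\mathcal W}\Phi$, and so $\mathbf p=h_1(\mathbf b)$. This proves (a). It also shows that GNF attains the value $J^*$ at $h_1(\mathbf b)$, so that $\mathcal O=\mathcal S\cap\mathcal X$. Comparing the values of (4) at $h_s(\mathbf b)$ and $h_1(\mathbf b)$ gives

$$s\big(J(h_s(\mathbf b))-J^*\big)+(1-s)\|h_s(\mathbf b)-\mathbf b\|^2\le(1-s)\|h_1(\mathbf b)-\mathbf b\|^2,\tag{6}$$

which completes (b).

*Step 4: Proof of (c).* Note that $h_s(\mathbf b)$ minimizes (4) for $s=1$ as well. Write $J_s=J(h_s(\mathbf b))$ and $D_s=\|h_s(\mathbf b)-\mathbf b\|^2$. For $s<t$, optimality gives
$$s(J_s-J_t)\le(1-s)(D_t-D_s),\qquad t(J_t-J_s)\le(1-t)(D_s-D_t).$$
Multiplying these by $1-t$ and $1-s$, respectively, and adding yields $(t-s)(J_t-J_s)\le0$.

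Each $h_s$ is the proximal map of a closed proper convex function, and is therefore 1-Lipschitz [13]. It thus suffices to prove continuity in $s$ for fixed $\mathbf b$. Let $s_k\to s$. Every limit point $\mathbf q$ of the bounded sequence $h_{s_k}(\mathbf b)$ minimizes (4). If $s<1$, uniqueness gives $\mathbf q=h_s(\mathbf b)$. If $s=1$, then $\mathbf q\in\mathcal S$, and (6) gives $\|\mathbf q-\mathbf b\|\le\|h_1(\mathbf b)-\mathbf b\|$. Hence $\mathbf q=h_1(\mathbf b)$. ■

Theorem 2 provides optimal flows on the whole network, including the lines inside $\mathcal N_2$. In Example 1, for instance, it applies with the reference flow $\mathbf y=(1,-1,0)$. If a small cost error is acceptable, the single program (4) suffices, and its minimizer is exactly feasible.

***Corollary 1:*** Suppose that GNF is feasible. Then every local solution of GNF is global, and $\mathcal O$ is a strong deformation retract of $\mathcal F$. Each component of $\mathcal F$ contains exactly one component of $\mathcal O$.

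*Proof:* We have $h_0(\mathbf b)=\mathbf b$ for $\mathbf b\in\mathcal F$, and $h_s(\mathbf b)=\mathbf b$ for all $s$ when $\mathbf b\in\mathcal O$. By Theorem 2, $h$ is a strong deformation retraction of $\mathcal F$ onto $\mathcal O$. In particular, $h_1$ maps each component $\mathcal D$ of $\mathcal F$ onto $\mathcal D\cap\mathcal O$, which is therefore nonempty and connected.

Now let $\mathbf b\in\mathcal F\setminus\mathcal O$ and $0<s<1$. At the point $(1-t)\mathbf b+t\,h_1(\mathbf b)$, the objective (4) is at most
$$sJ(\mathbf b)-st\,(J(\mathbf b)-J^*)+(1-s)t^2\|h_1(\mathbf b)-\mathbf b\|^2 .$$
This is less than $sJ(\mathbf b)$ for small $t>0$, so $J(h_s(\mathbf b))<J(\mathbf b)$. Since $h_s(\mathbf b)\in\mathcal F$ tends to $\mathbf b$ as $s\to0$, the point $\mathbf b$ is not a local solution. ■

*Remark 1:* Knowing that GNF is feasible is no substitute for a reference flow. Take an instance of the NP-complete subset sum problem [14], with positive integers $w_1,\dots,w_n$ and target $W$. Join two nodes by $n$ lines with flows $y_k\in[0,w_k]$ and $-y_k+y_k^2/(4w_k)$, and fix the injections at $(W,-3W/4)$. The constraints become
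$$\sum_ky_k=W,\qquad\sum_ky_k(1-y_k/w_k)=0,$$
and the second forces $y_k\in\{0,w_k\}$. Suppose that an algorithm finds an optimal flow of every feasible instance in polynomial time, with error at most $1/3$ per entry. Running it with a time limit, rounding, and checking the result would decide subset sum.

## V. Characterization of Flow Vectors

We now ask how many components $\mathcal O$ can have. A small example shows that the answer can exceed $2^r$.

*Example 2:* The first two conditions in (3) define a regular hexagon, with squared inradius $3/2$ and squared circumradius $2$. The circle $\|\mathbf y\|^2=8/5$ meets it in six disjoint arcs. Thus $\mathcal O$ has six components, although $r=2$. Extending two of the three lines by a zero-injection node and a lossless line with wide limits does not change this count. The resulting graph is that of [7, Example 4], for which up to four components were reported.

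To state the general result, index the lines by $e\in\vec{\mathcal E}$. Let $A$ be the $m\times n$ incidence matrix, whose column $e=(i,j)$ has $+1$ in row $i$ and $-1$ in row $j$. Let $C$ be the $r\times n$ matrix whose rows are the signed incidence vectors of the fundamental cycles of a spanning tree, and denote its columns by $\mathbf c_e$. We use two standard facts (see, e.g., [15]):

- **(C1)** The kernel of $A$ is the range of $C^T$, and the kernel of $C$ is the range of $A^T$.
- **(C2)** An $r\times r$ submatrix of $C$ has determinant $\pm1$ if its columns correspond to the complement of a spanning tree, and determinant $0$ otherwise.

*Definition 4:* Let
$$\Sigma=\operatorname{conv}\{\pm\mathbf c_e:e\in\vec{\mathcal E}\}\subset\mathbb R^r,\qquad\nu(\mathcal G)=r!\operatorname{vol}(\Sigma).$$
The space $\mathbb R^0$ is given volume one, so that $\nu(\mathcal G)=1$ for a tree.

The set $\Sigma$ is the symmetric edge polytope of the cographic matroid of $\mathcal G$ [11]. A different spanning tree changes $C$ by a unimodular transformation, so $\nu(\mathcal G)$ depends only on the graph.

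***Theorem 3:*** Let $\mathcal G$ be a connected graph.

a) For every instance on $\mathcal G$ satisfying the assumptions of Section II, each of the sets $\mathcal O$ and $\mathcal F$ has at most $\nu(\mathcal G)$ components.

b) There are limits and strictly convex polynomial flow functions on $\mathcal G$ for which both sets have exactly $\nu(\mathcal G)$ components, for all convex nondecreasing costs.

### A. Upper Bound

We select one flow from each component of $\mathcal U$ and assign to it a simplex inside $\Sigma$. The cycle computation in the next proof extends [7, Example 3].

***Lemma 1:*** Every component of $\mathcal U$ contains a point $\mathbf p$ with the following properties.

i) The lines that are not congested at $\mathbf p$ form a forest.

ii) Suppose that $P_i(\mathbf p)>P_i^{\min}$, and that a path from $i$ to another node $j$ satisfies $p_{kl}>p_{kl}^{\min}$ on each of its steps $(k,l)$. Then $i<j$.

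*Proof:* The component is compact. Among its points that maximize $(P_1,\dots,P_m)$ lexicographically, choose $\mathbf p$ with the fewest uncongested lines.

To prove (i), suppose that $i_1,\dots,i_k,i_{k+1}=i_1$ is a cycle of uncongested lines. Replace the flows $p_{i_ai_{a+1}}$ on this cycle by
$$g_1(t)=t,\qquad g_{a+1}(t)=\beta_a-f_{i_ai_{a+1}}(g_a(t)),\quad a=1,\dots,k-1,$$
and determine the opposite flows from the line equations. Here the constants $\beta_a$ are chosen so that $t_0=p_{i_1i_2}$ reproduces $\mathbf p$. Only the injection at $i_1$ depends on $t$.

By induction, each $g_a$ is continuous, increasing and concave. The values of $t$ that respect all line limits therefore form a compact interval around $t_0$, and some line of the cycle is congested at each endpoint. Up to a constant, the injection at $i_1$ equals the convex function $t+f_{i_ki_1}(g_k(t))$. Hence it does not decrease as $t$ moves from $t_0$ to a suitable endpoint. This movement stays in $\mathcal U$, and thus in the same component. It ends with no smaller injections and fewer uncongested lines, contradicting the choice of $\mathbf p$.

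To prove (ii), lower the flow entering the first line of the path slightly, keeping the line tight. The injection at the next node rises. Restore it by lowering the flow entering the next line, and continue up to $j$. For a sufficiently small change, this is a continuous movement in $\mathcal U$ that lowers $P_i$, strictly raises $P_j$, and fixes all other injections. Lexicographic maximality forces $i<j$. ■

The acyclicity argument below is in the spirit of Postnikov's intersection criterion for simplices of root polytopes [16].

*Proof of Theorem 3(a):* We may assume that $\mathcal F\neq\emptyset$. By Corollary 1, $\mathcal F$ and $\mathcal O$ have the same number of components. By Theorem 2, $\mathcal O=h_1(\mathcal U)$ is a continuous image of $\mathcal U$. It therefore suffices to bound the number of components of $\mathcal U$.

For each component, take a point $\mathbf p$ from Lemma 1 and a spanning tree $T$ containing its uncongested lines. For $e=(i,j)\in\vec{\mathcal E}$ outside $T$, put $\sigma_e=1$ if $p_{ij}=p_{ij}^{\max}$, and $\sigma_e=-1$ otherwise. By (C2), the simplex
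$$\Delta=\operatorname{conv}\big(\{\mathbf 0\}\cup\{\sigma_e\mathbf c_e:e\notin T\}\big)\subseteq\Sigma$$
has volume $1/r!$. The bound follows once we show that the simplices of distinct components have disjoint interiors.

Suppose that the simplices of $(\mathbf p,T,\sigma)$ and $(\mathbf p',T',\sigma')$, with $\mathbf p\ne\mathbf p'$, share an interior point. This point can be written as $C\boldsymbol\alpha=C\boldsymbol\alpha'$, where $\alpha_e=0$ on $T$ and $\sigma_e\alpha_e>0$ off $T$, and likewise for $\boldsymbol\alpha'$. By (C1), there is $\boldsymbol\pi\in\mathbb R^m$ such that
$$\alpha_e-\alpha'_e=\pi_i-\pi_j\qquad\text{for all }e=(i,j)\in\vec{\mathcal E}.$$

Let $H$ be the directed graph with arcs $\{(k,l)\in\mathcal E:p_{kl}>p'_{kl}\}$. By (F3), each line on which the two flow vectors differ contributes exactly one arc. Consider $e=(i,j)\in\vec{\mathcal E}$. If $p_{ij}>p'_{ij}$, then $p_{ij}$ is not at its lower limit and $p'_{ij}$ is not at its upper limit, so $\alpha_e\ge0\ge\alpha'_e$. If $p_{ij}<p'_{ij}$, these signs are reversed. Consequently,
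$$\pi_k-\pi_l=|\alpha_e|+|\alpha'_e|$$
for every arc $(k,l)$ of $H$, where $e$ is the underlying line. Summing around a directed cycle of $H$ would give $\alpha_e=0$ on all of its lines, which would place the cycle inside $T$. Thus $H$ is acyclic.

Since $H$ has an arc, it contains a directed path from a node $i$ with no incoming arc to a node $j\neq i$ with no outgoing arc. By (F3),
$$P_i(\mathbf p)>P_i(\mathbf p')\ge P_i^{\min},\qquad P_j(\mathbf p')>P_j(\mathbf p)\ge P_j^{\min}.$$
Each step $(k,l)$ of the path satisfies $p_{kl}>p'_{kl}\ge p_{kl}^{\min}$ and $p'_{lk}>p_{lk}\ge p_{lk}^{\min}$. Lemma 1(ii), applied to $\mathbf p$ and this path, gives $i<j$. Applied to $\mathbf p'$ and the reversed path, it gives $j<i$. This is a contradiction. ■

### B. Sharpness

Choose capacities $u_e$ with $|u_e-1|<1/(r+1)$ such that no signed sum $\sum\pm u_e$ over a nonempty set of lines vanishes. This excludes only finitely many hyperplanes. Let
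$$Q=\prod_e[-u_e,u_e],\qquad\Pi=\{\mathbf y\in Q:A\mathbf y=\mathbf 0\}.$$
Call a line **saturated** at $\mathbf y$ if $|y_e|=u_e$. The vertex count in the next lemma reflects the known existence of unimodular triangulations of $\Sigma$ (see [11]). We give a direct proof.

***Lemma 2:*** A point of $\Pi$ is a vertex if and only if at least $r$ lines are saturated, and in that case the unsaturated lines form a spanning tree. The polytope $\Pi$ has at least $\nu(\mathcal G)$ vertices.

*Proof:* The case $r=0$ is immediate, so let $r\ge1$. The net flow of $\mathbf y\in\Pi$ across any cut is zero. By the choice of capacities, every cut contains an unsaturated line, so the unsaturated lines connect all nodes. Hence at most $r$ lines are saturated. If exactly $r$ are, the other lines form a spanning tree, and $\mathbf y$ is a vertex by (C1) and (C2). Conversely, a vertex has at least $r$ saturated lines because $\ker A$ has dimension $r$.

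Let $\mathbf w\in\Sigma$, and maximize $\mathbf w^T\boldsymbol\xi$ subject to $C^T\boldsymbol\xi\in Q$. Choose a maximizer for which $\mathbf v=C^T\boldsymbol\xi$ is a vertex of $\Pi$. Let $I$ be its set of saturated lines, and write $v_e=\sigma_eu_e$ for $e\in I$. Linear programming duality gives
$$\mathbf w=\sum_{e\in I}\mu_e\sigma_e\mathbf c_e,\qquad\mu_e\ge0.$$

Define $\boldsymbol\zeta$ by $\sigma_e\mathbf c_e^T\boldsymbol\zeta=1$ for $e\in I$. By (C2) and Cramer's rule, every column of $C$ has the form $\mathbf c_g=\sum_{e\in I}\kappa_e\sigma_e\mathbf c_e$ with $\kappa_e\in\{0,\pm1\}$. Since $v_g=\sum_{e\in I}\kappa_eu_e$, we obtain
$$|\mathbf c_g^T\boldsymbol\zeta|=\Big|\sum_{e\in I}\kappa_e\Big|\le u_g+\sum_{e\in I}|u_e-1|<2.$$
The left side is an integer, so it is at most one. It follows that $\sum_{e\in I}\mu_e=\mathbf w^T\boldsymbol\zeta\le1$. Thus $\mathbf w$ lies in the simplex with vertices $\mathbf 0$ and $\sigma_e\mathbf c_e$, $e\in I$. These simplices, one for each vertex of $\Pi$, cover $\Sigma$, and each has volume $1/r!$. ■

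*Proof of Theorem 3(b):* Surround the vertices of $\Pi$ by pairwise disjoint open balls in $\mathbb R^n$. There is $\delta\in(0,1)$ such that $\mathbf y\in Q$ lies in one of these balls whenever

$$\|A\mathbf y\|_\infty\le\delta\quad\text{and}\quad|y_e|\ge(1-\delta)u_e\ \text{ for at least } r \text{ lines}.\tag{7}$$

Indeed, a sequence of counterexamples with $\delta\to0$ would have a limit point in $\Pi$ that lies outside the balls and has at least $r$ saturated lines, contrary to Lemma 2.

Choose an integer $d\ge1$ with $n(1-\delta)^{2d}<1$. For a small $\eta>0$, give line $e$ the limits $\pm u_e$ and the flow function
$$f_e(y)=-y+\eta\,(y/u_e)^{2d}.$$
We require $\eta n\le\delta$ and $2d\eta<\min_eu_e$, so that $f_e$ is strictly convex and strictly decreasing on $[-u_e,u_e]$. Put $\mathbf z=(0,\dots,0,r)\in\mathbb R^m$, $\mathbf P^{\min}=\eta\mathbf z$, and $P_i^{\max}=\eta n$ for all $i$.

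Identify $\mathcal X$ with $Q$ through $y_e=p_{ij}$ for $e=(i,j)\in\vec{\mathcal E}$. Then
$$\mathbf P=A\mathbf y+\eta\,\mathbf L(\mathbf y),\qquad L_j(\mathbf y)=\sum_{e\text{ directed into }j}(y_e/u_e)^{2d}\in[0,n].$$

Let $\mathbf y$ be feasible. Since $0\le P_i\le\eta n$, we have $\|A\mathbf y\|_\infty\le\eta n\le\delta$. Summing the injections gives $\sum_e(y_e/u_e)^{2d}\ge r$. Each term is at most one, and the terms with $|y_e|<(1-\delta)u_e$ add up to less than one. Hence (7) holds, and $\mathcal F$ is contained in the union of the balls.

Now let $\mathbf v$ be a vertex of $\Pi$, and let $a_j$ be the number of its saturated lines directed into $j$. The entries of $\mathbf z-\mathbf a$ sum to zero. There is therefore a vector $\mathbf x$, supported on the tree of unsaturated lines and independent of $\eta$, such that $A\mathbf x=\mathbf z-\mathbf a$. For small $\eta$, the point $\mathbf y=\mathbf v+\eta\mathbf x$ lies in $Q$ and in the ball around $\mathbf v$. Since $\mathbf L(\mathbf y)\ge\mathbf a$,
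$$\mathbf P=\eta\big(\mathbf z-\mathbf a+\mathbf L(\mathbf y)\big)\ge\eta\mathbf z .$$
These injections are nonnegative and sum to at most $\eta n$, so the upper limits hold as well.

There are finitely many vertices, so one value of $\eta$ serves them all. Then $\mathcal F$ meets every ball and has at least $\nu(\mathcal G)$ components by Lemma 2. Corollary 1 and part (a) finish the proof. ■

### C. Consequences

***Corollary 2:*** We have $\nu(\mathcal G)\ge2^r$, with equality if and only if no line lies on two cycles. For every positive multiple $r$ of three, some graph with $r$ independent cycles has $\nu(\mathcal G)=20^{r/3}>2.71^r$.

*Proof:* The columns of $C$ include the unit vectors. Hence $\Sigma$ contains the unit $\ell_1$ ball, whose volume is $2^r/r!$. Equality holds exactly when every column has at most one nonzero entry, that is, when the fundamental cycles share no lines. Every cycle is a symmetric difference of fundamental cycles, so this is the stated condition.

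For the complete graph $K_4$, the columns are, up to sign, the three unit vectors and their three differences. Thus $\Sigma$ is a linear image of the cuboctahedron, with eight triangular and six quadrilateral faces. Splitting each quadrilateral into two triangles and taking cones from the origin gives $20$ simplices, each of volume $1/3!$ by (C2). Hence $\nu(K_4)=20$.

Finally, $\nu(\mathcal G)=\int_{\mathbb R^r}\exp(-\|\mathbf w\|_\Sigma)\,d\mathbf w$, where $\|\cdot\|_\Sigma$ is the norm with unit ball $\Sigma$. If two graphs are glued at one node, then $C$ is block diagonal, the two norms add, and $\nu$ is multiplicative. It remains to glue $r/3$ copies of $K_4$. ■

Lemma 1 also supplies the input of Theorem 2 when the network has few cycles.

***Corollary 3:*** One can find a reference flow, or conclude that GNF is infeasible, with $O\big(2^r\binom nr n\big)$ arithmetic operations, comparisons, and exact evaluations of the flow functions and their inverses.

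*Proof:* If $\mathcal U\ne\emptyset$, then by Lemma 1(i) some reference flow has all lines outside a spanning tree at their limits. Try each of the at most $2^r\binom nr$ choices of a tree and of these limits, and process the tree from its leaves to a root. At a node $i$ with parent $j$, choose the smallest $p_{ij}$ within its limits for which $P_i\ge P_i^{\min}$, and set $p_{ji}=f_{ij}(p_{ij})$. Reject the choice if no such value exists or if the lower limit at the root fails. By induction, each $p_{ji}$ is at least as large as in any reference flow consistent with the choice. The procedure therefore succeeds whenever such a flow exists. ■

## VI. Conclusions

For convex, strictly decreasing flow functions and convex nondecreasing costs, the Pareto condition characterizes when every solution of a feasible CGNF problem solves GNF. It is not needed for finding one optimal flow, because the solution of CGNF nearest to any reference flow is globally optimal. Finding a reference flow is NP-hard in general, but takes polynomially many operations when the number of independent cycles is fixed. Every local solution of GNF is global, and the largest possible number of components of the optimal set is exactly $\nu(\mathcal G)$. The recovery results concern exact minimizers of convex programs, and their bit complexity is not addressed here.
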